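\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Tight Bounds for Submodular Programs\\ with Low-Rank Cooperative Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained minimization, cover, knapsack and ratio problems whose cost
is a sum of $k$ concave over modular functions. Iyer and Bilmes reduce these
problems, at a loss of $1+\epsilon$, to about $\epsilon^{-k}\prod_i\log(u_i/l_i)$
problems with linear costs, where $[l_i,u_i]$ is the range of the $i$th modular
function. We remove the product of logarithms and extend the result to deep
submodular functions on $k$ features. For constrained minimization over $n$
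elements, $O((1+1/\epsilon)^{k-1}+\log n)$ linear problems suffice and
$\Omega((1+1/\epsilon)^{k-1})$ are necessary in the black-box model. Both bounds
hold with absolute constants for all $k$ and all $\epsilon>0$. For the knapsack
problem we also remove the violation of the budget. We obtain the factor $1-1/e$
for constant $k$, and $1-1/e-\epsilon$ in polynomial time up to
$k=O(\log n/\log\log n)$. Under Gap-ETH, no constant factor is possible with an
exact budget beyond that rank.
\end{abstract}

\section{Introduction}

Costs that fall when similar items are bought together are commonly modeled by
submodular functions. Let $V$ be a set of $n$ elements. For $f:2^V\to\R$, write
$f(j|S)=f(S\cup\{j\})-f(S)$. The function is \emph{submodular} if
$f(j|S)\ge f(j|T)$ whenever $S\subseteq T$ and $j\notin T$, and \emph{monotone}
if all these gains are nonnegative. Throughout, the cost $f$ and the coverage $g$
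are monotone, submodular and zero on the empty set. We consider the four problems
treated by Iyer and Bilmes~\cite{IB19}:
\begin{align*}
&\text{Problem 1: }\min\{f(X)\mid X\in\mathcal C\},&
&\text{Problem 2: }\min\{f(X)\mid g(X)\ge c\},\\
&\text{Problem 3: }\max\{g(X)\mid f(X)\le b\},&
&\text{Problem 4: }\min\{f(X)/g(X)\mid \emptyset\subset X\subset V\}.
\end{align*}
Here $\mathcal C$ is a combinatorial family, such as the cuts or the perfect
matchings of a graph. Applications include image segmentation, image
correspondence and sensor placement.

For general $f$, these problems are hard to approximate within polynomial
factors (see~\cite{SF11,IB19}). Iyer and Bilmes showed that they become tractable
when $f$ is a short sum of concave over modular functions. They asked about other
classes of costs, and about sums with many terms. We work with the following
class.

\begin{definition}
A \emph{concave cost of rank $k$} is a function $f(X)=\Phi(w(X))$, where
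$w=(w_1,\dots,w_k)$ consists of nonnegative modular functions, and
$\Phi:\R_+^k\to\R_+$ is nondecreasing and concave, with $\Phi(0)=0$ and
\begin{equation}\label{dr}
\Phi(u+d)-\Phi(u)\ge\Phi(v+d)-\Phi(v)\qquad(0\le u\le v,\ d\ge0).
\end{equation}
The cost is \emph{separable} if $\Phi(x)=\sum_i\psi_i(x_i)$.
\end{definition}

By \eqref{dr}, such an $f$ is submodular. The separable costs are those
of~\cite{IB19}. The conditions on $\Phi$ are preserved by nonnegative
combinations, and by composition with a nondecreasing concave $\psi$ with
$\psi(0)=0$. The class therefore contains every deep submodular
function~\cite{BB17} built with nonnegative weights on $k$ input features,
whatever its depth and width. We assume $k,n\ge2$ and put
\[
N=N(k,\epsilon)=(1+1/\epsilon)^{k-1}.
\]

\textbf{The number of linear problems:} We obtain the guarantees of~\cite{IB19}
for Problems 1--3 from $O(N+\log n)$ linear cost problems, and for Problem 4 from
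polynomially many times $N$ (Theorem~\ref{main}). This gives a polynomial time
approximation scheme (PTAS) for Problem 1 at rank $O(\log n)$, and a factor
$O(1+k/\log n)$ at every rank. Any black-box algorithm for Problem 1 needs
$\Omega(N)$ linear problems, already for separable costs on a ground set of
polynomial size (Theorem~\ref{lower}).

\textbf{Exact budgets:} The guarantee of~\cite{IB19} for Problem 3 allows the cost
to reach $(1+\epsilon)b$. For constant rank we obtain the same factor $1-1/e$ with
cost at most $b$. For separable costs we obtain $1-1/e-\epsilon$ with cost at most
$b$ in time $k^{O(k)}n^{O(1/\epsilon)}$ (Theorem~\ref{exact}). This dependence on
$k$ is optimal under Gap-ETH (Theorem~\ref{hard}).

\section{Background \& Existing Algorithms}

The algorithms below replace $f$ by a \emph{linear cost} $\ell$, that is, a
nonnegative modular function plus a nonnegative constant. They then call a routine
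for the resulting problem. For Problems 1, 2 and 4, a \emph{$\gamma$-routine}
returns a set whose objective value is at most $\gamma\ge1$ times the optimum. For
Problem 2 we also allow bi-criterion routines, which promise only
$g(X)\ge(1-1/e)c$; our output then carries the same promise. For Problem 3, a
\emph{$\rho$-routine} respects the linear budget and attains $\rho$ times the
optimal coverage. Cuts, paths and matchings have $\gamma=1$. The greedy algorithm
gives a logarithmic $\gamma$ for Problem 2 with integral $g$~\cite{W82}.
Sviridenko~\cite{S04} gives a polynomial time routine for Problem 3 with
$\rho=1-1/e$. We write $X^*$ for an optimal solution.

\textbf{Piece-wise Linear Approximation (PLA):} This algorithm interpolates each
$\psi_i$ on a geometric grid spanning the range $[l_i,u_i]$ of the positive values
of $w_i$. It makes one call for each combination of pieces.

\begin{lemma}[Iyer and Bilmes~\cite{IB19}]
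For separable costs and small $\epsilon>0$, PLA makes about
$\epsilon^{-k}\prod_{i=1}^k\log(u_i/l_i)$ calls. It achieves the factor
$(1+\epsilon)\gamma$ for Problems 1, 2 and 4. For Problem 3 it finds a set with
$g(X)\ge(1-1/e)g(X^*)$ and $f(X)\le(1+\epsilon)b$.
\end{lemma}

In~\cite{IB19} this count is abbreviated to $O(\epsilon^{-k})$, and PLA is
described as a PTAS for $k=O(\log n)$. That description treats the logarithms as
constants. Even with unit weights one can have $u_i/l_i=n$, and then PLA makes
$n^{\Omega(\log\log n)}$ calls at $k=\log n$.

\textbf{General Low-rank Schemes:} Goyal and Ravi~\cite{GR13} and Mittal and
Schulz~\cite{MS13} give fully polynomial schemes for wider classes of objectives
of fixed rank. Multi-parametric methods~\cite{HHRT22} also apply to Problem 1.
These schemes enumerate geometric grids, so their bounds again involve a logarithm
of a range raised to a power linear in $k$. Magnanti and Stratila~\cite{MS12} show
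that a piece-wise linear approximation of $\sqrt x$ on $[l,u]$ needs
$\Omega(\epsilon^{-1/2}\log(u/l))$ pieces. Hence a better approximation of each
$\psi_i$ on its range cannot remove the logarithms. For the special case of
truncations $\psi_i(x)=\min(x,a_i)$, Kohli, Osokin and Jegelka~\cite{KOJ13} solve
cooperative cuts exactly with $2^k$ calls.

\section{Improved Algorithms for Low-rank Concave Costs}

We guess how the \emph{cost} of $X^*$ is divided among the $k$ features. This
division lies in a simplex whose shape does not depend on the weights, and any
guess that dominates it gives a good linear cost. We use exact real arithmetic,
and we assume that values and supergradients of $\Phi$ can be computed in
polynomial time. We write $\|y\|$ for the $\ell_1$ norm.

\subsection{The Random Tangent Algorithm}

Let $x\in\R_+^k$ have support $I$. Let $s$ be a supergradient at $x$ of the
restriction of $\Phi$ to $\R_+^I$, extended by zeros. It exists because $x$ is
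interior to $\R_+^I$. Let $Z_x$ be the set of elements $j$ with $w_i(j)>0$ for
some $i\notin I$, and define
\begin{equation}\label{tangent}
\ell_x(X)=\Phi(x)+s\cdot(w(X)-x)+\sum_{j\in X\cap Z_x}f(j).
\end{equation}

\begin{lemma}\label{tan}
The function $\ell_x$ is a linear cost, and $f\le\ell_x$. If $\xi\ge0$ and
$w(X)\le(1+\xi)x$, then $X\cap Z_x=\emptyset$ and $\ell_x(X)\le(1+\xi)\Phi(x)$.
\end{lemma}
\begin{proof}
Monotonicity gives $s\ge0$, and the supergradient inequality at the origin gives
$s\cdot x\le\Phi(x)$. So $\ell_x$ is a linear cost. The supergradient inequality
also gives $f(X\setminus Z_x)\le\Phi(x)+s\cdot(w(X)-x)$, and $f\le\ell_x$ follows
by subadditivity. If $w(X)\le(1+\xi)x$, then $w(X)$ vanishes outside $I$, and
$\ell_x(X)\le\Phi(x)+\xi\,s\cdot x\le(1+\xi)\Phi(x)$.
\end{proof}

Fix $\xi\in(0,1]$, and define the grids
\[
G_i=\{0\}\cup\{(1+\xi)^a w_i(j): j\in V,\ a\in\Z_{\ge0},\ (1+\xi)^a\le n\}.
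\]
Let $\underline w(X)$ be $w(X)$ with each coordinate rounded down to its grid.
Since $w_i(X)$ lies between $\max_{j\in X}w_i(j)$ and $n$ times this value,
\begin{equation}\label{round}
\underline w(X)\le w(X)\le(1+\xi)\underline w(X).
\end{equation}
Given $y\in\R_+^k$, start from $x^0=0$. For $i=1,\dots,k$, put
$x^i=x^{i-1}+te_i$, where $t$ is the largest point of $G_i$ with
$\Phi(x^{i-1}+te_i)-\Phi(x^{i-1})\le y_i$. Set $x(y)=x^k$. This takes $k$ binary
searches, and $\Phi(x(y))\le\|y\|$.

\begin{lemma}\label{dom}
For every $X\subseteq V$ there is $z\in\R_+^k$ with $\|z\|\le f(X)$ such that
$y\ge z$ implies $\ell_{x(y)}(X)\le(1+\xi)\|y\|$. If $B>f(X)$ and $y$ is uniform
on $\{y\ge0:\|y\|=B\}$, then
\[
\Pr[y\ge z]\ge(1-f(X)/B)^{k-1}.
\]
\end{lemma}
\begin{proof}
Let $u=\underline w(X)$, $u^i=(u_1,\dots,u_i,0,\dots,0)$ and
$z_i=\Phi(u^i)-\Phi(u^{i-1})$. Then $\|z\|=\Phi(u)\le f(X)$. Suppose $y\ge z$. If
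$x^{i-1}\ge u^{i-1}$, then \eqref{dr} gives
\[
\Phi(x^{i-1}+u_ie_i)-\Phi(x^{i-1})\le z_i\le y_i,
\]
so $x^i\ge u^i$. By induction $x(y)\ge u$. Now apply \eqref{round} and
Lemma~\ref{tan}. Finally, the points $y\ge z$ of the $(k-1)$-dimensional simplex
$\{y\ge0:\|y\|=B\}$ form a copy of it scaled by $1-\|z\|/B$.
\end{proof}

A \emph{call at $y$} runs the routine with the cost $\ell_{x(y)}$. A \emph{trial
at level $B$} is a call at a uniformly random $y\ge0$ with $\|y\|=B$. The
\emph{random tangent algorithm} (RTA) makes calls according to the schedules in
the next proof, and returns the best set found.

\begin{theorem}\label{main}
Let $f$ be a concave cost of rank $k$, and let $\epsilon>0$ be arbitrary. With
probability at least $3/4$, RTA achieves:
\begin{enumerate}
\item[(a)] the factor $(1+\epsilon)\gamma$ for Problems 1 and 2, with
$O(N+\log n)$ calls;
\item[(b)] $g(X)\ge\rho\,g(X^*)$ and $f(X)\le(1+\epsilon)b$ for Problem 3, with
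$\lceil2eN\rceil$ calls;
\item[(c)] the factor $(1+\epsilon)\gamma$ for Problem 4, with
$O(k\Lambda(1+1/\epsilon)N)$ calls.
\end{enumerate}
Here $\Lambda=O(n\log n)$ always, and $\Lambda=O(\log n)$ if the positive values
$f(j)$ are within a polynomial factor of each other. The constants in (a)--(c) are
absolute. The other work per call is polynomial in $n$, $k$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Take $\xi=\min(\epsilon,1)/(3k)$ and $\beta=(1+\epsilon)/(1+\xi)^2$. Since
$(1+\xi)^2\le1+\epsilon/k$,
\begin{equation}\label{beta}
1-\frac1\beta\ge\Bigl(1-\frac1k\Bigr)\frac{\epsilon}{1+\epsilon},
\qquad\text{and so}\qquad
\Bigl(1-\frac1\beta\Bigr)^{k-1}\ge\frac1{eN}.
\end{equation}
Let $F=f(X^*)$, and let $z$ be the vector of Lemma~\ref{dom} for $X^*$.

\emph{Problem 3.} Make $\lceil2eN\rceil$ trials at level $\beta b$, each with the
budget $(1+\epsilon)b$. The empty set is feasible in each of them. Every returned
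set has $f(X)\le(1+\epsilon)b$, because $f\le\ell_x$. By Lemma~\ref{dom} and
\eqref{beta}, some trial has $y\ge z$ with probability at least $1-e^{-2}$ (if
$b=0$, then $y=z=0$). In that trial $X^*$ is feasible.

In the other problems, RTA begins with a call at $y=0$. If $F=0$, then $z=0$ and
this call gives objective value zero. So assume $F>0$. Then
$0<f(j)\le F\le nf(j)$ for some $j$.

\emph{Problem 4.} Let $\mathcal B$ be the set of integer powers of $1+\xi$ in
$\bigcup_{j:f(j)>0}[f(j),2nf(j)]$. Let $\Lambda$ be the number of intervals
$[2^a,2^{a+1})$, $a\in\Z$, that meet this union, so that
$|\mathcal B|=O(\Lambda/\xi)$. Make $\lceil2eN\rceil$ trials at level $\beta B$
for each $B\in\mathcal B$. One such $B$ lies in $[F,(1+\xi)F]$. With probability
at least $1-e^{-2}$, one of its trials uses a cost $\ell$ with
$\ell(X^*)\le(1+\xi)\beta B\le(1+\epsilon)F$. The returned set then has
$f(X)/g(X)\le\ell(X)/g(X)\le\gamma(1+\epsilon)F/g(X^*)$.

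\emph{Problems 1 and 2.} Say that a call at $y$ \emph{succeeds} if it returns a
set with $f(X)\le\gamma(1+\xi)\|y\|$. This can be tested, and it holds whenever
$y\ge z$. It suffices to find a successful call with $\|y\|\le\beta F$.

First sort the numbers $2^af(j)$ with $f(j)>0$ and
$0\le a\le\lceil\log_2n\rceil$. One of them lies in $[F,2F]$. For each listed
$A\ge F$, the call at $(A,\dots,A)$ succeeds. With $O(\log n)$ calls, binary search
finds a successful $A$ that either is first in the list or follows a failure. Such
an $A$ is at most $2F$. Put $B_1=kA\le2kF$.

Next let $\theta=1-1/(4k)$, and let $R$ be the least positive integer with
$\theta^R\le1-1/\beta$. For $r=1,\dots,R-1$, make
\[
T_r=\bigl\lceil4(R-r+1)\theta^{-r(k-1)}\bigr\rceil
\quad\text{trials at level}\quad
B'=B_r\frac{1-\theta^r}{1-\theta^{r+1}} .
\]
Put $B_{r+1}=B'$ if some trial succeeds, and $B_{r+1}=B_r$ otherwise. Thus every
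$B_r$ is the norm of a successful call.

We track the invariant $B_r\le F/(1-\theta^r)$, which holds for $r=1$. Suppose it
holds for $r$. It then holds for $r+1$ if some trial succeeds, or if already
$B_r\le F/(1-\theta^{r+1})$. So suppose $B_r>F/(1-\theta^{r+1})$, and write
$u=\theta^r\le\theta$. Then
\[
1-\frac F{B'}\ge1-\frac{(1-\theta u)^2}{1-u}
=u\Bigl(\theta^2-\frac{(1-\theta)^2}{1-u}\Bigr)
\ge u\bigl(\theta^2-(1-\theta)\bigr)\ge u\Bigl(1-\frac3{4k}\Bigr).
\]
By Lemma~\ref{dom} and Bernoulli's inequality, each trial succeeds with
probability at least $\theta^{r(k-1)}/4$. So phase $r$ breaks the invariant with
probability at most $e^{-(R-r+1)}$. These probabilities sum to less than $1/4$. If
no phase breaks it, then $B_R\le F/(1-\theta^R)\le\beta F$, as required.

It remains to count the trials. If $R\ge2$, then $\theta^{-(R-1)(k-1)}\le eN$ by
\eqref{beta} and the choice of $R$. Also $\theta^{k-1}\le e^{-1/8}$. Hence
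$\sum_rT_r\le5eN\sum_{t\ge0}(t+2)e^{-t/8}=O(N)$.
\end{proof}

Tangent upper bounds are standard in this area; see~\cite{MS12,IB19}.
Geometrically, Lemma~\ref{dom} covers a simplex by random translates of a
reflected simplex, and $N$ is the volume ratio in the covering bound of Rogers and
Zong~\cite{RZ97}. Guessing how an optimal value is split among $O(\log n)$ classes
is a device of Chekuri and Khanna~\cite{CK05}.

Their way of guessing also gives a deterministic version of RTA. Replace the
trials at level $\beta B$ by calls at all vectors $y_i=(h_i+1)(\beta-1)B/k$, where
$h\in\Z_{\ge0}^k$ and $\|h\|=\lfloor k/(\beta-1)\rfloor$. Each has
$\|y\|\le\beta B$, and one of them dominates $z$ if $F\le B$. Their number is at
most $(e\beta/(\beta-1))^k\le4e^k(1+1/\epsilon)^k$. Use $B=b$ for Problem 3, and
all $B\in\mathcal B$ for the other problems.

Both versions run in polynomial time for fixed $\epsilon$ and $k=O(\log n)$, given
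a polynomial time routine. For arbitrary $k$, the choice $\epsilon=k/\ln n$ gives
$N\le n$. So RTA achieves the factor $\gamma(1+k/\ln n)$ for Problem 1 with $O(n)$
calls and no assumption on the rank.

\subsection{Meeting the Budget Exactly}

A solution of cost $(1+\epsilon)b$ cannot in general be repaired by deleting a few
elements, because a concave cost may be almost flat there. We instead look for a
tangent under which most of $X^*$ fits within $b$. The difficulty is to find the
scales of all $k$ coordinates without trying $n^k$ combinations. The next lemma
does this by iterative reweighting, in the spirit of Clarkson~\cite{C95}.

\begin{lemma}\label{thr}
Let $\delta\in(0,1)$ and $Q=(e^4/\delta)^kn^{1/\delta}$. One can list at most
$2^kQ^2$ vectors $t$ with $t_i\in\{w_i(j):j\in V\}$, in polynomial time per
vector, so that the following holds. For every probability distribution $\mu$ on
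$V$, with support $L$, some listed $t$ satisfies
\[
t_i\le\max_{j\in L}w_i(j)\quad\text{and}\quad
\mu\{j:w_i(j)>t_i\}\le\delta\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Consider all sequences $(q_i,r_i)_{i=1}^k$ in which $q_i\in\{1,2,4,\dots\}$,
$r_i\in\{0,\dots,q_i-1\}$ and $\prod_iq_i\le Q$. There are at most
$Q\binom{\lfloor\log_2Q\rfloor+k}{k}\le2^kQ^2$ of them.

Decode a sequence as follows. Start with the uniform distribution $p$ on $V$. In
step $i$, order $V$ by nondecreasing $w_i$, breaking ties in a fixed way. Partition
$[0,1)$ into half-open intervals of lengths $p(j)$ in this order. Let $t_i=w_i(j)$
for the element $j$ whose interval contains $r_i/q_i$. Then multiply $p(j')$ by
$1+\delta q_i$ for every $j'$ whose interval is contained in
$[(r_i-2)/q_i,(r_i+2)/q_i]$, and normalize $p$. These elements have total mass at
most $4/q_i$, so the normalizing factor is at most $1+4\delta$.

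Given $\mu$, let $I_i$ be the shortest run of consecutive elements in the $i$th
order that ends at the last element of $L$ and has $\mu(I_i)\ge\delta$. For any
$j\in I_i$, the value $t_i=w_i(j)$ has both required properties. In step $i$,
choose $q_i$ with $1/q_i\le p(I_i)<2/q_i$. Then choose $r_i$ so that $r_i/q_i$
lies in the interval occupied by $I_i$. Every element of $I_i$ is reweighted, so
the potential $\sum_j\mu(j)\ln p(j)$ changes by at least
$\delta\ln(\delta q_i)-4\delta$. The potential starts at $-\ln n$ and is never
positive. Hence $\sum_i\ln(\delta q_i)\le\delta^{-1}\ln n+4k$. This says that
$\prod_iq_i\le Q$, so the sequence is on the list.
\end{proof}

\begin{theorem}\label{exact}
There are deterministic algorithms for Problem 3 that return a set with
$f(X)\le b$ and
\begin{enumerate}
\item[(a)] $g(X)\ge(1-1/e)\,g(X^*)$ in time $n^{O(k)}$, for every concave cost of
rank $k$;
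\item[(b)] $g(X)\ge(1-\epsilon)\rho\,g(X^*)$ with $k^{O(k)}n^{O(1/\epsilon)}$ time
and calls, for every separable cost of rank $k$ and every $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both algorithms try all feasible sets of small size, and then run the routine
under constraints $\ell_x(X)\le b$ for a list of points $x$. Infeasible subproblems
are skipped. Every output satisfies $f(X)\le b$ by Lemma~\ref{tan}.

We use one observation in both parts. Suppose that $X^*$ is the disjoint union of
$H$ and $L$, that $u\ge0$, and that $x=w(H)+u$ has $\Phi(x)\le b$. Suppose that
$L'\subseteq L$ has $w(L')\le(1+\xi)u$. Let $m(\cdot)=s\cdot w(\cdot)$, with $s$ as
in \eqref{tangent}. Then
\begin{equation}\label{fit}
S\subseteq L'\ \text{ and }\ m(S)\le(1-\xi)m(L')
\quad\Longrightarrow\quad\ell_x(H\cup S)\le b.
\end{equation}
Indeed, $H\cup S$ avoids $Z_x$, so $\ell_x(H\cup S)=\Phi(x)+m(S)-s\cdot u$.
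Moreover, $m(S)\le(1-\xi^2)\,s\cdot u$.

(a) Take $\xi=1/n$. We use partial enumeration, as in~\cite{S04}. Try all sets of
size at most two. Then, for each pair $H$ and each $u\in\prod_iG_i$, apply
Sviridenko's algorithm to $g(H\cup S)-g(H)$ over $S\subseteq V\setminus H$, subject
to $\ell_{w(H)+u}(H\cup S)\le b$. There are $n^{O(k)}$ such problems.

Suppose $|X^*|>2$. Let $H$ be the first two elements of $X^*$ when they are chosen
greedily by their gain in $g$, and let $L=X^*\setminus H$. Then
$g(j|H)\le g(H)/2$ for all $j\in L$. Take $u=\underline w(L)$ and $L'=L$. Let $S$
be $L$ without an element of largest $m$-value. Then \eqref{fit} applies, and
$g(H\cup S)\ge g(X^*)-g(H)/2$. Since $\frac32(1-1/e)<1$, the output has value at
least
\[
g(H)+(1-1/e)\bigl(g(X^*)-\tfrac32g(H)\bigr)\ge(1-1/e)\,g(X^*).
\]

(b) Take $\xi=\delta=\epsilon/3$. Assume $g(X^*)>0$, and choose $X^*$
inclusion-minimal. Order its elements, and let $\mu(j)$ be the gain of $j$ over its
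predecessors, divided by $g(X^*)$. By submodularity and minimality, $\mu$ is a
probability distribution with support $X^*$, and $g(Y)\ge\mu(Y)g(X^*)$ for all
$Y\subseteq X^*$. Let $H=\{j:\mu(j)>\delta\}$ and $L=X^*\setminus H$. We try all
sets of size at most $1/\delta$, so assume $L\ne\emptyset$. We construct a good
point $x$, and then count the guesses needed to find it.

\emph{Lower estimates.} Take $t$ from Lemma~\ref{thr} for $\mu$ conditioned on $L$.
Put $L_i=\{j\in L:w_i(j)\le t_i\}$, so that $\mu(L\setminus L_i)\le\delta$. Let
$v_i$ be the largest number $(1+\delta)^at_i$ that is at most $w_i(L)$, where
$a\in\Z_{\ge0}$ and $(1+\delta)^a\le n$. It exists because $t_i\le w_i(L)$. Then
$v_i\in G_i$, and
\begin{equation}\label{low}
v_i\le\underline w_i(L),\qquad
w_i(L_i)\le\min\{w_i(L),nt_i\}\le(1+\delta)v_i .
\end{equation}

\emph{Dividing the remaining budget.} Put $\phi_i(r)=\psi_i(w_i(H)+r)$, and define
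\[
d_i=\phi_i(\underline w_i(L))-\phi_i(v_i)\ge0,\qquad
D=b-\sum_i\phi_i(v_i)\ge\sum_id_i .
\]
Let $i_0$ maximize $d_i$. We give this coordinate no further budget, and the saving
pays for rounding all the others. Put $h_{i_0}=0$ and $h_i=\lceil k^2d_i/D\rceil$
for $i\ne i_0$; if $D=0$, put $h=0$. Then $\sum_ih_i\le k^2(1-1/k)+k=k^2$. Let
$u_i$ be the largest point of $G_i$ with
\[
\phi_i(u_i)\le\phi_i(v_i)+h_iD/k^2 ,
\]
and let $x=w(H)+u$. Summing over $i$ gives $\Phi(x)\le b$. Also
$u_{i_0}\ge v_{i_0}$, and $u_i\ge\underline w_i(L)$ for $i\ne i_0$. By
\eqref{round} and \eqref{low}, the set $L'=L_{i_0}$ has $w(L')\le(1+\delta)u$.

\emph{Trimming.} Delete elements of $L'$ in order of nonincreasing $m(j)/\mu(j)$,
until the remaining set $S$ has $m(S)\le(1-\delta)m(L')$. The elements deleted
before the last one hold less than a $\delta$ share of $m(L')$. By the ordering,
they hold no larger a share of $\mu(L')$. The last one has $\mu(j)\le\delta$. Hence
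$\mu(H\cup S)\ge1-3\delta$, and $\ell_x(H\cup S)\le b$ by \eqref{fit}. The call
with this $x$ returns a set of value at least $\rho(1-\epsilon)g(X^*)$.

\emph{Counting.} The point $x$ is computed from $(H,t,v,h)$ alone. We enumerate all
these tuples and discard those with $D<0$. Their number is at most
\[
(n+1)^{1/\delta}\cdot2^kQ^2\cdot(1+2\delta^{-1}\ln n)^k\cdot(k^2+1)^k .
\]
Since $r^k\le k^ke^r$ for all $r\ge0$, this is $k^{O(k)}n^{O(1/\epsilon)}$.
\end{proof}

The factor in (a) is best possible with polynomially many value queries, already
for a cardinality constraint~\cite{NW78}. Part (b) is polynomial for fixed
$\epsilon$ and $k=O(\log n/\log\log n)$. It gives the factor $1-1/e-\epsilon$ in
general, and a PTAS when $g$ is modular. Elbassioni and Nguyen~\cite{EN14} treat a
related problem with convex quadratic constraints of constant rank.

\section{Lower Bounds}

Both constructions use a logarithm of a sum of exponentials to imitate a maximum,
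a familiar way of writing facility location as concave over modular~\cite{BB17}.
For an integer $M\ge\max(n,2)$, let $\psi_M$ be the piece-wise linear function
through $(0,0)$ and the points $(M^t,t)$, $t=1,2,\dots$. It is increasing and
concave. Suppose $x$ is a sum of at most $n$ numbers from $\{M,M^2,\dots\}$, and
$t$ is the largest exponent used, with $t=0$ for the empty sum. Then
\begin{equation}\label{max}
t\le\psi_M(x)\le t+n/M .
\end{equation}

\subsection{The Number of Linear Problems}

A \emph{black-box algorithm} for Problem 1 knows $f$ completely and has unlimited
computing time. It accesses $\mathcal C$ only through an exact linear minimization
oracle. Its queries may be adaptive, and may be arbitrary vectors in $\R^V$.

We first show that the probability in Lemma~\ref{dom} is optimal up to a constant.
The hard distribution is derived from a mixture of an atom and an exponential. This
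mixture is known as the optimal input of the exponential noise channel~\cite{V96}.
We also use the Kolmogorov--Rogozin inequality~\cite{R61}. Write
$\mathcal Q(U,\lambda)=\sup_a\Pr[a\le U\le a+\lambda]$. There is an absolute
constant $C_0$ such that, for independent $U_i$ and $0<\lambda\le\lambda'$,
\begin{equation}\label{kr}
\mathcal Q\Bigl(\sum_iU_i,\lambda'\Bigr)\le
C_0\frac{\lambda'}{\lambda}\Bigl(\sum_i\bigl(1-\mathcal Q(U_i,\lambda)\bigr)\Bigr)^{-1/2}.
\end{equation}

\begin{lemma}\label{prior}
There is an absolute constant $C_1$ with the following property. For all $k\ge2$
and $\epsilon>0$, some random vector $z\in\R_+^k$ with $\|z\|\le1$ satisfies
$\Pr[z\le y]\le C_1/N$ for every $y\ge0$ with $\|y\|\le1+\epsilon$.
\end{lemma}
\begin{proof}
Let $\alpha=1+\epsilon$ and $K=k/\alpha$. If $K<1$, then $N\le e$ and we may take
$z=0$. So assume $K\ge1$. Let $\nu$ be the measure on $\R_+$ with a unit atom at $0$
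and density $e^t$ elsewhere. Thus $\nu([0,t])=e^t$.

\emph{A shell of large measure.} The measure
$dP=(\epsilon/\alpha)e^{-\alpha t}d\nu$ is a probability distribution. It is
exponential of rate $\epsilon$ with probability $1/\alpha$, and zero otherwise. For
$Z\sim P^k$, the variable $\epsilon\|Z\|$ has mean $K$ and variance at most $2K$.
By Chebyshev's inequality, with probability at least $1/2$,
\[
\max(0,K-2\sqrt K)/\epsilon\le\|Z\|\le(K+2\sqrt K)/\epsilon .
\]
Cover this range, starting from its left end, by at most $5\alpha\sqrt K/\epsilon$
intervals of length $1/\alpha$. We obtain $F>0$ with $\epsilon F\ge K-2\sqrt K$
such that the shell $S=\{z\ge0:F-1/\alpha\le\|z\|\le F\}$ has
$P^k(S)\ge\epsilon/(10\alpha\sqrt K)$. Therefore
\begin{equation}\label{shell}
\nu^k(S)\ge(\alpha/\epsilon)^ke^{\alpha F-1}P^k(S)
\ge\frac{Ne^{\alpha F}}{10e\sqrt K}.
\end{equation}

\emph{Each box contains little of the shell.} Fix $y\ge0$ with $\|y\|=\alpha F$.
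The box $[0,y]$ has measure $e^{\alpha F}$. After normalization, $\nu^k$ on this box
is the law of $y-U$, where $U_i=\min(E_i,y_i)$ and the $E_i$ are independent
exponentials of mean one. So
\[
\nu^k(S\cap[0,y])=e^{\alpha F}p,\qquad
p=\Pr\bigl[\epsilon F\le\|U\|\le\epsilon F+1/\alpha\bigr].
\]
We claim that $p=O(1/\sqrt K)$. We may assume $K\ge64$, so that
$\epsilon F\ge3K/4$. Call $i$ \emph{long} if $y_i\ge1/(2\alpha)$. The other indices
contribute at most $K/2$ to $\|U\|$. Let $a_i=\min(y_i,1)$, and let $W$ be the sum
of the $a_i$ over long indices.

Suppose $W\le K/8$. We have $\mathbb EU_i\le a_i$ and $\mathbb EU_i^2\le2a_i$. So
the sum of the long $U_i$ has mean at most $K/8$ and variance at most $K/4$. It must
reach $K/4$ for the event to occur, and Chebyshev's inequality gives $p\le16/K$.

Suppose $W>K/8$. For long $i$, we have $\Pr[U_i\le a_i/2]=1-e^{-a_i/2}\ge a_i/3$
and $\Pr[U_i\ge a_i]=e^{-a_i}\ge a_i/3$. These two ranges are at distance at least
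$1/(4\alpha)$, so $1-\mathcal Q(U_i,1/(8\alpha))\ge a_i/3$. Now \eqref{kr} gives
$p\le8C_0\sqrt{3/W}$. This proves the claim.

By the claim and \eqref{shell}, $\nu^k(S\cap[0,y])/\nu^k(S)=O(1/N)$. To obtain $z$,
draw a point from $\nu^k$ normalized on $S$ and divide it by $F$. Vectors $y$ of
smaller norm are handled by monotonicity.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $c_1>0$ such that the following holds for all
$k\ge2$ and $\epsilon>0$. There is a separable cost of rank $k$ on
$n=O(k^4(1+\epsilon)^2/\epsilon)$ elements for which every randomized black-box
algorithm needs at least $c_1N-1$ calls to achieve the factor $1+\epsilon$ for
Problem 1 with probability $1/2$.
\end{theorem}
\begin{proof}
Let $\alpha=1+\epsilon$ and $\epsilon'=\epsilon(1+1/k)$, so that
$N(k,\epsilon')\ge N/e$. Put
\[
\tau=\lceil k(k+1)\alpha/\epsilon\rceil,\qquad
L=\lfloor\alpha(\tau+k+1)\rfloor+1 .
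\]
Then $L-1\le(1+\epsilon')\tau$. Draw $z$ from Lemma~\ref{prior} with the parameter
$\epsilon'$, and let $\zeta_i=\lceil\tau z_i\rceil$. Then $\|\zeta\|\le\tau+k$, and
\begin{equation}\label{miss}
\Pr[\zeta\le y]\le eC_1/N\qquad\text{for all $y\ge0$ with }\|y\|\le L-1 .
\end{equation}

The ground set has $k$ groups. Each group has levels $1,\dots,L$, and each level
has $k$ elements, so $n=k^2L$. Let $M=kn$. An element at level $t$ of group $i$ has
$w_i$-weight $M^t$, and its other weights are zero. Let
$f(X)=\sum_i\psi_M(w_i(X))$. Let $h_i(X)$ be the highest level that $X$ meets in
group $i$, or $0$ if it meets none. By \eqref{max},
$\|h(X)\|\le f(X)\le\|h(X)\|+1$.

Let $X_\zeta$ contain all $k$ elements at level $\zeta_i$ of group $i$, for each $i$
with $\zeta_i>0$. Define
\[
\mathcal C_0=\{X:\|h(X)\|\ge L\},\qquad
\mathcal C_\zeta=\mathcal C_0\cup\{X:X\supseteq X_\zeta\}.
\]
We have $\alpha f(X_\zeta)<L$. So an $\alpha$-approximate solution $X$ for
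$\mathcal C_\zeta$ must satisfy $\|h(X)\|\le L-1$ and $\zeta\le h(X)$.

On a query $m\in\R^V$, the oracle for $\mathcal C_\zeta$ returns a fixed minimizer
over $\mathcal C_0$, unless $\mathcal C_\zeta$ contains a strictly cheaper set. We
bound the probability of this exception. Both families are closed under supersets.
So replacing the negative entries of $m$ by zero shifts both minima equally, and we
may assume $m\ge0$. Let $v$ be the minimum over $\mathcal C_0$. Let $y_i$ be the
highest level of group $i$ that has an element of cost less than $v/k$, or $0$ if
there is none. Then $\|y\|\le L-1$, since otherwise at most $k$ such elements would
form a set in $\mathcal C_0$ of cost less than $v$. If the exception occurs, then
$m(X_\zeta)<v$. Each level used by $X_\zeta$ then has an element of cost less than
$v/k$, and hence $\zeta\le y$. Note that $y$ depends only on $m$.

Fix the random choices of an algorithm that makes at most $q$ calls, and run it
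against $\mathcal C_0$. Its queries and its output are now independent of $\zeta$.
It can be correct on $\mathcal C_\zeta$ only if one of these queries is an
exception, or if this same output is $\alpha$-approximate for $\mathcal C_\zeta$. By
\eqref{miss}, this has probability at most $(q+1)eC_1/N$. Averaging over the random
choices gives $q+1\ge N/(2eC_1)$.
\end{proof}

Thus Theorem~\ref{main}(a) is optimal for Problem 1, up to an absolute constant and
the additive $O(\log n)$. The closest result of this kind that we know is due to
Esmer et al.~\cite{EKMNS22}. They determine the optimal exponential base for
approximating the smallest member of a monotone family from membership queries.

The factor $O(1+k/\log n)$ is also optimal for black-box algorithms with
polynomially many calls, when $k\le n^{1/6}$. Suppose that $n^C$ calls are allowed,
with $C\ge1$, and put $\epsilon=k/(5C\ln n)$. If $\epsilon\ge1$, then
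$N\ge e^{k/(4\epsilon)}=n^{5C/4}$. The hard instance has $O(k^5)$ elements and can
be padded to size $n$. So the factor $1+\epsilon$ is unattainable for large $n$. In
particular, a black-box PTAS exists exactly up to rank $O(\log n)$.

\subsection{Exact Budgets}

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH)~\cite{D16,MR17}. It
asserts that there are constants $c_0,\eta,\Delta>0$ for which no randomized
algorithm solves the following problem in time $O(2^{c_0r})$. The input is a 3-CNF
formula with $r$ variables and at most $\Delta r$ clauses. The task is to
distinguish satisfiable formulas from those in which every assignment violates at
least an $\eta$ fraction of the clauses.

\begin{theorem}\label{hard}
Assume Gap-ETH. Consider Problem 3 with a separable cost, an explicitly given
coverage function $g$, and no violation of the budget. No algorithm achieves a
constant factor in time $k^{o(k)}$ times a polynomial in the input size. Moreover,
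if $\kappa(n)=\omega(\log n/\log\log n)$, then no polynomial time algorithm achieves
a constant factor on all instances of rank at most $\kappa(n)$.
\end{theorem}
\begin{proof}
Divide the variables of a formula into blocks of size
$\lceil\frac14\log_2r\rceil$, padding the last block. Number the assignments to a
block by $1,\dots,A$, where $A=\Theta(r^{1/4})$. Let $\pi_B$ be the fraction of
clauses that meet the block $B$, so that $\sum_B\pi_B\le3$.

A \emph{test} is an ordered tuple of $T=\lceil\sqrt r\rceil$ clauses, with
repetition allowed. An element of $V$ is a test together with an assignment to the
blocks it meets that satisfies all its clauses. Thus
$n\le(\Delta r)^TA^{3T}=2^{o(r)}$. Let $g(X)$ be the fraction of all tests that
occur in $X$.

Let $M=\lceil12n/\eta\rceil$. If the element $j$ gives the value $t$ to the block
$B$, put $w_B^+(j)=M^t$ and $w_B^-(j)=M^{A+1-t}$. If $j$ does not assign $B$, both
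weights are zero. Define
\[
f(X)=\sum_B\pi_B\bigl[\psi_M(w_B^+(X))+\psi_M(w_B^-(X))\bigr],\qquad
b=(A+1)\sum_B\pi_B+\eta/2 .
\]
The rank is $k=O(r/\log r)$, and the instance can be written down in time
$2^{o(r)}$.

Suppose the formula is satisfiable. Let $X$ consist of the elements that agree with
one satisfying assignment. Then $g(X)=1$, and $f(X)\le b$ by \eqref{max}.

Suppose instead that every assignment violates an $\eta$ fraction of the clauses,
and let $f(X)\le b$. Let $U$ be the set of blocks to which $X$ gives no value. Let
$I$ be the set of blocks to which it gives at least two. By \eqref{max}, a block
outside $U$ contributes at least $(A+1)\pi_B$ to $f(X)$, and a block in $I$
contributes at least $(A+2)\pi_B$. Hence
\[
\pi(I)\le(A+1)\pi(U)+\eta/2 .
\]
Let $u$ be the fraction of clauses that occur in no test of $X$. Every clause that
meets a block of $U$ is among them, so $\pi(U)\le3u$. The clauses that do occur and
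meet no block of $I$ are all satisfied by one assignment. Therefore
\[
\eta\le u+\pi(I)\le(3A+4)u+\eta/2 .
\]
It follows that $u=\Omega(r^{-1/4})$, and
$g(X)\le(1-u)^T\le e^{-\Omega(r^{1/4})}$.

Any constant factor therefore distinguishes the two cases for large $r$. Since
$k^{o(k)}=2^{o(r)}$, the first claim follows. For the second, add elements of zero
weight and zero gain until $n=\lceil2^{c'r}\rceil$, where $c'>0$ is a constant. Then
$k=O(\log n/\log\log n)$, so $k\le\kappa(n)$ for large $r$. If $c'$ is small enough,
a polynomial time algorithm runs in time $O(2^{c_0r})$.
\end{proof}

At rank $\Theta(\log n)$, the two versions of Problem 3 thus behave very
differently. With the budget $(1+\epsilon)b$, for any fixed $\epsilon>0$,
Theorem~\ref{main} gives the factor $1-1/e$ in polynomial time. With the budget $b$,
Gap-ETH excludes every constant factor.

\section{Conclusions}

Minimizing a concave cost of rank $k$ within a factor $1+\epsilon$ takes
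$\Theta((1+1/\epsilon)^{k-1})$ linear minimizations in the worst case, up to an
additive $O(\log n)$. The same method applies to the cover, knapsack and ratio
problems, and to deep submodular costs. For separable costs, the knapsack budget can
be met exactly up to rank $O(\log n/\log\log n)$, and under Gap-ETH no further.

Theorem~\ref{lower} concerns black-box access and uses weights of exponential
range. Better bounds may therefore hold for particular constraints or for small
weights. It also remains open whether Theorem~\ref{exact}(b) extends to
nonseparable costs.

\end{document}
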